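# How Fast Does Bayesian Distributionally Robust Control Learn from Its Own Adversary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic Bayesian distributionally robust optimal control (DROC) protects each decision against every distribution in a credible box, yet its convergence theory assumes i.i.d. observations. We ask how fast it learns when each observation may come from any member of the current box. For finite control problems with regular decision boundaries, the worst-case probability of a suboptimal policy in episode $N$ is $N^{-\kappa+o(1)}$, and no controller has a better exponent. The number $\kappa\in(0,1/2)$ is determined by a zero of a parabolic cylinder function and varies continuously with the credibility level. For one-state problems, the minimax regret against the best action in hindsight is $T^{1/2-\kappa+o(1)}$, strictly between the Bayesian and adversarial rates. When the credibility level increases over time, we locate the threshold beyond which learning fails. The exponent is computed for an inventory model.

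## 1 Introduction

In stochastic optimal control (SOC), a controller steers a system $s_{t+1}=g(s_t,a_t,\xi_t)$ and pays costs $\mathcal C(s_t,a_t,\xi_t)$, discounted by $\gamma\in[0,1)$. If the disturbances are i.i.d. with a known law $P$, the optimal value solves
$$V_P^*(s)=\min_{a\in\mathcal A}\mathbb E_P\big[\mathcal C(s,a,\xi)+\gamma V_P^*(g(s,a,\xi))\big].\tag{1.1}$$

When $P$ must be learned, Shapiro et al. [2] re-solve (1.1) in each episode under the posterior predictive law. Ma, Chen, Xu and Zhou [1] make this scheme robust. After $N$ observations they form a credible box $\mathcal P_N$ and use a policy that is greedy for
$$\hat V_N(s)=\min_{a\in\mathcal A}\max_{P\in\mathcal P_N}\mathbb E_P\big[\mathcal C(s,a,\xi)+\gamma\hat V_N(g(s,a,\xi))\big].\tag{1.2}$$

Equation (1.2) allows any member of $\mathcal P_N$ to govern the next disturbance. That disturbance is also the next observation, so whoever chooses its law influences all later boxes. The convergence and contamination results of [1] assume i.i.d. samples and exclude this feedback.

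Laws that select from the current confidence region appear in adaptive robust control [3, 4], and related nested models are studied in [5, 6]. That literature develops dynamic programming equations and consistency results. In online learning, Rakhlin et al. [7] give a general framework for restricted adversaries. For a fixed convex restriction, the minimax regret is either bounded or of order $\sqrt T$ [8]. Bounds for corrupted data [9] require a fixed gap between actions and grow with the total corruption. Che et al. [10] let nature choose the precision of the signals. To our knowledge, no rate is known for an adversary confined to the learner's own credible sets.

We address three questions: (a) how quickly the policies of (1.2) become optimal under this feedback, and whether another controller can be faster; (b) what the feedback costs in realized regret; and (c) how quickly the credibility level may be raised. Our contributions are as follows.

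- **Exact learning exponent.** If the box has a half-width of $z$ standard errors, the minimax error probability is $N^{-\kappa+o(1)}$, where
$$D_{2\kappa}(-2z\omega)=0,\qquad 0<\kappa<\tfrac12 .$$
Here $D_\nu$ is the parabolic cylinder function and $\omega$ is an explicit constant of the control problem. The policies of (1.2) attain this exponent (Theorem 1).
- **Realized regret.** For one-state problems, the minimax regret is $T^{1/2-\kappa+o(1)}$ (Theorem 2). As $z$ varies, every exponent in $(0,1/2)$ occurs.
- **A threshold for credibility schedules.** With $z_N^2\sim\theta\log\log N$, the minimax error probability vanishes if $2\theta\omega^2<1$ and stays bounded away from zero if $2\theta\omega^2>1$ (Theorem 3).

The closest mathematical precedents are the nonstandard exponents for martingales with controlled variance [11, 12]. From [12] we take the idea of using a self-similar solution as a test function. Here the control acts on the drift of an urn, and the exponent is explicit. The same number governs Brownian passage over a square-root boundary [13, 14].

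Section 2 introduces the model. Sections 3, 4 and 5 answer (a), (b) and (c), and Section 6 treats inventory control.

We write $\Delta$ for the probability simplex in $\mathbb R^J$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{Var}_P(d)=\sum_jp_jd_j^2-(\sum_jp_jd_j)^2$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Positive constants $c,C$ may change between lines and never depend on the episode.

## 2 Episodic Bayesian DROC with Adversarial Observations

We assume that $\mathcal S$, $\mathcal A$ and $\Xi=\{\xi^1,\dots,\xi^J\}$ are finite, with $J\ge2$.

### 2.1 Admissible laws

Let $e_N\in\mathbb R^J$ be the unit vector marking the $N$th observation, and let $\mathcal F_N$ be generated by $e_1,\dots,e_N$. For Dirichlet prior parameters $\tau_{j,0}>1$, put
$$x_N=\tau_0-\mathbf 1+e_1+\dots+e_N,\qquad n_N=\textstyle\sum_jx_{j,N},\qquad \hat P_N=x_N/n_N .$$
We abbreviate $n_N=n_0+N$ to $n$. The box of [1] is
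$$\mathcal P_N=\Big\{P\in\Delta:\ |p_j-\hat p_{j,N}|\le z\sqrt{\hat p_{j,N}(1-\hat p_{j,N})/n}\ \text{ for all }j\Big\},\tag{2.1}$$
where $z$ is the normal quantile of order $1-\alpha/(2J)$. We allow any $z>0$. Every member of $\mathcal P_N$ lies within $z/\sqrt n$ of $\hat P_N$.

**Definition 1.** A law $\mathbb Q$ of the observations is *admissible* if $q_N:=\mathbb E_{\mathbb Q}[e_{N+1}\mid\mathcal F_N]$ belongs to $\mathcal P_N$ for every $N$.

The choice $q_N=\hat P_N$ is the Pólya urn, which is the Bayesian marginal law under the prior $\mathrm{Dir}(x_0)$. For any admissible law, $\hat P_{N+1}-\hat P_N=(e_{N+1}-\hat P_N)/(n+1)$. Hence
$$\sqrt n(\hat P_M-\hat P_N)=Z_{N,M}+B_{N,M},$$
where
$$Z_{N,M}=\sqrt n\sum_{k=N}^{M-1}\frac{e_{k+1}-q_k}{n_k+1},\qquad B_{N,M}=\sqrt n\sum_{k=N}^{M-1}\frac{q_k-\hat P_k}{n_k+1}.$$

**Lemma 1.** Under every admissible law, $\hat P_N$ converges a.s. to a limit $P_\infty$. Moreover, for $N<M\le\infty$:

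(i) $\|B_{N,M}\|\le2z$.

(ii) $\mathbb Q(\sup_M\|Z_{N,M}\|>t\mid\mathcal F_N)\le2Je^{-2t^2/J}$.

(iii) Along any sequence of admissible laws and histories with $N\to\infty$, $\hat P_N\to P$ and $n_M/n_N\to t\in(1,\infty]$, the conditional law of $d\cdot Z_{N,M}$ tends to $\mathcal N(0,(1-1/t)\mathrm{Var}_P(d))$.

*Proof.* We have $1/((m+1)\sqrt m)\le2(m^{-1/2}-(m+1)^{-1/2})$, which gives (i) and absolute convergence of the drift. Since $\sum_{k\ge N}(n_k+1)^{-2}\le1/n$, the martingale converges. The maximal Azuma–Hoeffding inequality in each coordinate gives (ii).

In (iii), the increments are $O(n^{-1/2})$. By (i) and (ii), $\sup_{k\ge N}\|q_k-P\|\to0$ in probability. Thus the sum of the conditional variances tends to $(1-1/t)\mathrm{Var}_P(d)$, and the martingale central limit theorem applies. ∎

### 2.2 Policies and decision boundaries

We score policies against the distribution $P_\infty$ that is eventually learned. For a stationary deterministic policy $\pi$ with value $V^\pi_P$, define
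$$v_\pi(P)=\sum_sV_P^\pi(s),\qquad \ell(\pi,P)=v_\pi(P)-\min_{\pi'}v_{\pi'}(P).$$
Each $v_\pi$ is rational and smooth near $\Delta$. The loss $\ell$ is within a factor $|\mathcal S|$ of $\|V_P^\pi-V_P^*\|_\infty$.

A *rule* selects an $\mathcal F_N$-measurable policy $\pi_N$. Our lower bounds extend to randomized rules by conditioning on the random seed. A rule is *near-greedy* if $\ell(\pi_N,\hat P_N)\le Cz/\sqrt n$.

The rule (1.2) is near-greedy, with $C$ independent of $z$. Indeed, $\hat V_N$ is a fixed point of both the robust optimality operator and the robust evaluation operator of $\pi_N$. At $\hat V_N$, each differs by $O(z/\sqrt n)$ from its counterpart under $\hat P_N$. By contraction, $V^*_{\hat P_N}$ and $V^{\pi_N}_{\hat P_N}$ are both within $O(z/\sqrt n)$ of $\hat V_N$. The rule of [2] with prior $\mathrm{Dir}(x_0)$ is also near-greedy, since it is optimal for $\hat P_N$.

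**Assumption 1 (Regular decision boundary).** There are finitely many functions $\psi_i$, smooth near $\Delta$, and compact sets $\mathcal T_i\subseteq\Delta\cap\{\psi_i=0\}$ with nonempty union $\mathcal T$, such that:

(i) $\mathrm{Var}_P(\nabla\psi_i(P))>0$ on $\mathcal T_i$.

(ii) $\ell(\pi,P)\ge c\,\mathrm{dist}(P,\mathcal T)$ whenever $\ell(\pi,P)>0$.

(iii) *Switching points* are dense in $\mathcal T_i$. These are points with positive entries having a neighborhood in $\Delta$ in which $\mathcal T=\{\psi_i=0\}$ and no policy is optimal both at a point with $\psi_i>0$ and at a point with $\psi_i<0$.

This assumption holds generically.

**Proposition 1.** Fix $g$ and $\gamma$. For Lebesgue-almost every cost array $\mathcal C$, either one policy is optimal for all $P$, or Assumption 1 holds.

*Proof.* Suppose $\pi(s)\ne\pi'(s)$. Adding $t$ to $\mathcal C(s,\pi(s),\cdot)$ adds $t\mu(P)$ to $v_\pi-v_{\pi'}$, where $\mu\ge1$ is smooth. Apply Sard's theorem to $(v_{\pi'}-v_\pi)/\mu$ on each open face of $\Delta$, and then Fubini's theorem. For almost every $\mathcal C$ we obtain
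$$\pi\ne\pi',\quad v_\pi(P)=v_{\pi'}(P)\quad\Longrightarrow\quad\mathrm{Var}_P\big(\nabla(v_\pi-v_{\pi'})(P)\big)>0.\tag{2.2}$$
In particular, no zero of $v_\pi-v_{\pi'}$ is a local extremum on $\Delta$.

Let $\mathcal T$ be the set of *ties*, the points with at least two optimal policies. A connected set without ties has a single optimal policy, so we may assume $\mathcal T\neq\emptyset$. By (2.2), no policy is optimal throughout a neighborhood of a tie. Consequently every ball around a tie contains a tie with positive entries.

Among those, choose $P'$ with the fewest optimal policies. All ties near $P'$ have the same optimal policies as $P'$. They therefore lie on the hypersurface $v_\pi-v_{\pi'}=0$ defined by two of them. Locally, each side of this hypersurface has a single optimal policy. These two policies differ, and both are optimal on the hypersurface by continuity. Thus $P'$ is a switching point. Taking the closure of the switching points of each pair $(\pi,\pi')$ gives sets $\mathcal T_i$ that cover $\mathcal T$ and satisfy (i) and (iii).

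If (ii) fails, there are $P_k\to P$, a policy $\pi$ optimal at every $P_k$, and a policy $\pi'$ with
$$0<\epsilon_k:=(v_{\pi'}-v_\pi)(P_k)=o(\mathrm{dist}(P_k,\mathcal T)).$$
By (2.2), this difference has a negative derivative at $P$ in some direction tangent to the face of $P$. Moving a distance $O(\epsilon_k)$ from $P_k$ in that direction stays in $\Delta$ and makes $\pi$ suboptimal. The segment therefore contains a tie, a contradiction. ∎

The problem enters our rates through one number. Linear programming duality gives
$$\max\Big\{d\cdot\eta:\ \sum_j\eta_j=0,\ |\eta_j|\le r_j\Big\}=\min_{t\in\mathbb R}\sum_jr_j|d_j-t|.\tag{2.3}$$
Accordingly, define
$$\omega_i(P)=\frac{\min_t\sum_j\sqrt{p_j(1-p_j)}\,|\partial_j\psi_i(P)-t|}{\mathrm{Var}_P(\nabla\psi_i(P))^{1/2}},\qquad \omega=\max_i\max_{P\in\mathcal T_i}\omega_i(P).\tag{2.4}$$
Thus $z\omega$ is the largest half-width of the box across the decision boundary, measured in standard errors. The triangle inequality for standard deviations gives $\omega_i\ge1$, and Cauchy–Schwarz gives $\omega_i\le\sqrt{J-1}$. In particular, $\omega_i\equiv1$ when $J=2$.

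## 3 Convergence Analysis

Errors occur when the scaled distance
$$\delta_N=\sqrt n\,\mathrm{dist}(\hat P_N,\mathcal T)$$
is of order one. We determine how likely an admissible law can make this event.

### 3.1 The exponent

For $\zeta>0$, consider the equation
$$\int_0^\infty t^{-2\kappa}(t-2\zeta)\varphi(t-2\zeta)\,dt=0.\tag{3.1}$$
By the integral representation and differentiation formula for $D_\nu$, it is equivalent to $D_{2\kappa}(-2\zeta)=0$. Only (3.1) is used below. For $h\in C^2(\mathbb R)$, put
$$\|h\|_*=\sup|h|+\sup_y(1+|y|)(|h'(y)|+|h''(y)|)+\mathrm{Lip}(h'').$$

**Lemma 2.** (i) Equation (3.1) has a unique root $\kappa(\zeta)\in(0,1/2)$. It is continuous and strictly decreasing, with $\kappa(0+)=1/2$. For $\zeta\ge1$,
$$\tfrac18e^{-2\zeta^2}\le\kappa(\zeta)\le2\zeta e^{-2\zeta^2}.\tag{3.2}$$

(ii) The function
$$f_\zeta(y)=\int_0^\infty t^{-2\kappa(\zeta)}\varphi(|y|-2\zeta+t)\,dt$$
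is positive, decreases in $|y|$, decays faster than any power, and has $\|f_\zeta\|_*<\infty$. It satisfies
$$\tfrac12f_\zeta''+\tfrac y2f_\zeta'+\zeta|f_\zeta'|=-\kappa(\zeta)f_\zeta.\tag{3.3}$$

(iii) For $\zeta\ge1$ and an absolute constant $C$,
$$\sup f_\zeta\le C,\qquad\|f_\zeta\|_*\le C\zeta,\qquad\sup_y|f_\zeta(y)-\bar\Phi(|y|-2\zeta)|\le C\zeta\kappa(\zeta).$$

*Proof.* Put $b=2\zeta$. Equation (3.1) says that the density proportional to $t^{-2\kappa}\varphi(t-b)$ on $(0,\infty)$ has mean $b$. This mean is jointly continuous in $(\kappa,b)$ and strictly decreasing in $\kappa$, by monotonicity of the likelihood ratio. It exceeds $b$ at $\kappa=0$ and tends to zero as $\kappa\uparrow1/2$. This proves existence, uniqueness and continuity. For fixed $\kappa<1/2$ the mean is positive at $b=0$, so $\kappa(0+)=1/2$.

Let $F(w)=\int_0^\infty t^{-2\kappa}\varphi(w+t)\,dt$ with $\kappa=\kappa(\zeta)$. The identity $\varphi''(u)=-u\varphi'(u)-\varphi(u)$ and integration by parts give
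$$F''+wF'+2\kappa F=0.$$
Hence $e^{w^2/2}F'(w)$ is strictly decreasing, and by (3.1) it vanishes at $-b$. For $b'>b$ we get $F'(-b')>0$. The corresponding mean is then below $b'$, so $\kappa(b'/2)<\kappa$.

Also $F'<0$ on $(-b,\infty)$, so $f_\zeta(y)=F(|y|-b)$ is $C^2$ and satisfies (3.3). The function $F$ and its first three derivatives are bounded on $\mathbb R$ and are $O(e^{-w^2/4})$ for $w\ge0$. These bounds are uniform when $\kappa$ stays away from $1/2$. This proves (ii) and the first two bounds in (iii). The third follows from $\int_0^1(t^{-2\kappa}-1)dt=2\kappa/(1-2\kappa)$ and $0\le1-t^{-2\kappa}\le2\kappa t$ for $t\ge1$.

For (3.2), integrate (3.1) by parts:
$$\int_0^\infty t^{-2\kappa-1}[\varphi(t-b)-\varphi(b)]\,dt=0.$$
On $[0,2b]$ the bracket is nonnegative, and for $b\ge2$ its integral there is at least $1/2$. Splitting at $2b$ gives $\kappa\le2b\varphi(b)$. If $\kappa\le1/4$, splitting at $1$ and using $|\varphi'|\le1/4$ gives $\varphi(b)/(2\kappa)\le3/2$. These two inequalities imply (3.2). ∎

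### 3.2 Dynamics near a decision boundary

Fix $i$ and put $\sigma(P)=\mathrm{Var}_P(\nabla\psi_i(P))^{1/2}$. Let $U\subset\mathbb R^J$ be bounded and open, with $\psi_i$ smooth and $\sigma>0$ near its closure. Define $\psi=\psi_i/\sigma$ and $d=\nabla\psi_i/\sigma$. Then
$$\mathrm{Var}_P(d(P))=1,\qquad\nabla\psi=d+O(|\psi|).$$
When $\hat P_N\in U$, let
$$Y_N=\sqrt n\,\psi(\hat P_N),\qquad u_N=\sqrt n\,d(\hat P_N)\cdot(q_N-\hat P_N).$$
By (2.3), $|u_N|\le z\omega_i(\hat P_N)$. If the entries of $\hat P_N$ are bounded away from zero and $N$ is large, every value in this range is attained by some $q_N\in\mathcal P_N$.

A *cutoff* is a smooth $\chi:\mathbb R^J\to[0,1]$ with compact support in $U$. We write $\chi_N=\chi(\hat P_N)$, and products with $\chi_N$ are zero outside $U$.

**Lemma 3.** For all large $N$ and every admissible law,
$$\mathbb E[\chi_{N+1}h(Y_{N+1})\mid\mathcal F_N]=\chi_N\Big(h(Y_N)+\frac{\frac12h''(Y_N)+(\frac12Y_N+u_N)h'(Y_N)}{n}\Big)+R_N,$$
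where $|R_N|\le C(1+z)\|h\|_*n^{-3/2}$ and $C$ depends only on $\psi_i,U,\chi$.

*Proof.* Put $H=\hat P_{N+1}-\hat P_N$. Then $\|H\|\le2/n$, and its conditional mean has norm at most $zn^{-3/2}$. We may assume that $\hat P_N$ is within $2/n$ of the support of $\chi$, since otherwise both sides vanish.

For $X=Y_{N+1}-Y_N$, Taylor's formula gives
$$X=\frac{Y_N}{2n}+\sqrt n\,\nabla\psi(\hat P_N)\cdot H+O(n^{-3/2}).$$
As $|Y_N|\le C\sqrt n$, we have $|X|\le Cn^{-1/2}$. Using $\nabla\psi=d+O(|Y_N|/\sqrt n)$ and $\|q_N-\hat P_N\|\le z/\sqrt n$, we obtain
$$\Big|\mathbb E[X\mid\mathcal F_N]-\frac{Y_N/2+u_N}{n}\Big|+\Big|\mathbb E[X^2\mid\mathcal F_N]-\frac1n\Big|\le C(1+z)(1+|Y_N|)n^{-3/2}.$$
A second-order expansion of $h$ now proves the formula with $\chi_N$ in place of $\chi_{N+1}$. The remaining term is
$$(\chi_{N+1}-\chi_N)h(Y_{N+1})=h(Y_N)\nabla\chi(\hat P_N)\cdot H+O(\|h\|_*n^{-3/2}),$$
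and its conditional mean obeys the stated bound. ∎

**Lemma 4 (Upper bound on concentration).** Suppose that $|u_N|\le\zeta$ whenever $\chi_N>0$, and let $\kappa=\kappa(\zeta)$. Then
$$\mathbb E\frac{\chi_N}{1+Y_N^2}\le Cn^{-\kappa}.\tag{3.4}$$
If $K\subseteq\{\psi_i=0\}$ is compact and $\chi=1$ near $K$, then also
$$\mathbb E\big[(1+n\,\mathrm{dist}(\hat P_N,K)^2)^{-1}\big]\le Cn^{-\kappa}.$$
The constants are uniform over admissible laws satisfying the hypothesis.

*Proof.* Put $m_N=\mathbb E\chi_Nf_\zeta(Y_N)$. Lemma 3 and (3.3) give $m_{N+1}\le(1-\kappa/n)m_N+Cn^{-3/2}$. Hence
$$(n+1)^\kappa m_{N+1}\le n^\kappa m_N+Cn^{\kappa-3/2}.$$
The errors are summable because $\kappa<1/2$, so $m_N\le Cn^{-\kappa}$.

Next take $h(y)=(1+y^2)^{-1}$. The ratio of $\frac12h''+\frac y2h'+\zeta|h'|$ to $h$ tends to $-1$ at infinity. Since $f_\zeta>0$, this expression is at most $-h/2+Cf_\zeta$ everywhere. Thus $m_N'=\mathbb E\chi_Nh(Y_N)$ satisfies
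$$m'_{N+1}\le\big(1-\tfrac1{2n}\big)m_N'+Cn^{-1-\kappa}.$$
Multiplying by $\sqrt{n+1}$ and summing proves (3.4).

Near $K$ we have $|Y_N|\le C\sqrt n\,\mathrm{dist}(\hat P_N,K)$. Away from $K$, the last integrand in the statement is $O(1/n)$. ∎

The exponent is attained by pushing toward the boundary at every step. Given a switching point $P^\circ$, let $O_r$ be the open ball of radius $r$ around it and take $U=O_{3r}$. We choose $r$ so small that, on $U\cap\Delta$:

- the switching property holds and all entries are bounded away from zero;
- $|\psi|$ is comparable to $\mathrm{dist}(\cdot,\mathcal T)$;
- both sides of $\{\psi=0\}$ are connected.

The last two requirements can be met by the implicit function theorem.

**Lemma 5 (A law attaining the bound).** Let $0<\zeta<z\omega$, or let $J=2$ and $\zeta=z$. Put $\kappa=\kappa(\zeta)$. There are a switching point $P^\circ$, constants $r,K_0$, and an admissible law $\mathbb Q^\zeta$ such that, for all large $N$, the event $E_N=\{\hat P_N\in O_r,\ \delta_N\le K_0\}$ satisfies
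$$\mathbb Q^\zeta(E_N)\ge cn^{-\kappa}.$$
Moreover, $\mathbb E_{\mathbb Q^\zeta}(1+\delta_N^2)^{-1}\le Cn^{-\kappa}$.

*Proof.* By density and continuity, choose $P^\circ$ and $r$ with $z\omega_i\ge\zeta$ on $U\cap\Delta$. Fix a large $N_0$. If $N\ge N_0$ and $\hat P_N\in O_r$, choose $q_N\in\mathcal P_N$ with
$$u_N=-\zeta\,\mathrm{sign}(Y_N).\tag{3.5}$$
Otherwise let $q_N=\hat P_N$.

For the upper bound, apply Lemma 4 to $\mathcal T\cap\overline{O_{2r}}$, with a cutoff supported in $U$. Apply it also to each $\mathcal T_{i'}\setminus O_{2r}$, with a cutoff vanishing on $O_r$, so that $u_N=0$ wherever that cutoff is positive. These sets cover $\mathcal T$.

For the lower bound, take $\chi$ supported in $O_r$ and equal to one near $P^\circ$. Under (3.5), $u_Nf_\zeta'(Y_N)=\zeta|f_\zeta'(Y_N)|$. Therefore $M_N=n^\kappa\chi_Nf_\zeta(Y_N)$ satisfies
$$|\mathbb E[M_{N+1}\mid\mathcal F_N]-M_N|\le Cn^{\kappa-3/2}\qquad(N\ge N_0),$$
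with $C$ independent of $N_0$. Choose $N_0$ so that these errors sum to at most $f_\zeta(1)/2$.

Before $N_0$ the law is a Pólya urn, so every history has positive probability. One such history has $\|\hat P_{N_0}-P^\circ\|=O(1/N_0)$. For large $N_0$, it gives $M_{N_0}\ge f_\zeta(1)$. Conditioning on this history and using $M_N\ge0$ yields
$$\mathbb E\chi_Nf_\zeta(Y_N)\ge cn^{-\kappa}.$$
Since $(1+y^2)f_\zeta(y)\to0$, (3.4) shows that $\{|Y_N|>K_1\}$ contributes at most half of this lower bound when $K_1$ is large. As $f_\zeta$ is bounded and $\delta_N\le C|Y_N|$ on $O_r$, the claim follows. ∎

### 3.3 Minimax rate of policy convergence

**Theorem 1.** Suppose that Assumption 1 holds. Let $\kappa=\kappa(z\omega)$ and $\varepsilon>0$.

(i) Every near-greedy rule, including (1.2), satisfies, uniformly over admissible laws,
$$\mathbb Q\big(\ell(\pi_N,P_\infty)>0\big)\le CN^{-\kappa+\varepsilon},\qquad\mathbb E\,\ell(\pi_N,P_\infty)\le CN^{-1/2-\kappa+\varepsilon}.$$

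(ii) There is a single admissible law under which every rule satisfies, for all large $N$,
$$\mathbb Q\big(\ell(\pi_N,P_\infty)\ge cN^{-1/2}\big)\ge cN^{-\kappa-\varepsilon}.$$

If $J=2$, both parts hold with $\varepsilon=0$.

*Proof.* Part (i). Take $\zeta>z\omega$, or $\zeta=z$ if $J=2$. Then $z\omega_i\le\zeta$ near each $\mathcal T_i$, and Lemma 4 gives
$$\sup_{\mathbb Q}\mathbb E(1+\delta_N^2)^{-1}\le Cn^{-\kappa(\zeta)}.\tag{3.6}$$

Put $W_N=\sqrt n\|P_\infty-\hat P_N\|$ and $\ell_N=\ell(\pi_N,P_\infty)$. Since $\ell$ is Lipschitz in $P$, we have $\ell_N\le C(z+W_N)/\sqrt n$. Assumption 1(ii) then yields
$$\ell_N>0\quad\Longrightarrow\quad\delta_N\le C(z+W_N).\tag{3.7}$$
Consequently,
$$\mathbf 1_{\{\ell_N>0\}}+\sqrt n\,\ell_N\le C\frac{(1+W_N)^3}{1+\delta_N^2}.$$
By Lemma 1, $\mathbb E[(1+W_N)^3\mid\mathcal F_N]\le C$. Now use (3.6) and continuity of $\kappa(\cdot)$.

Part (ii). Use $\mathbb Q^\zeta$ from Lemma 5. On $E_N\cap\{P_\infty\in U\}$,
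$$\sqrt n\,\psi(P_\infty)=Y_N+\nabla\psi(\hat P_N)\cdot(Z_{N,\infty}+B_{N,\infty})+O(W_N^2/\sqrt n).$$
Both $Y_N$ and $B_{N,\infty}$ are bounded there. Any sequence of histories in $E_N$ has a subsequence along which $\hat P_N$ converges to a zero of $\psi$. Along it, Lemma 1 shows that $P_\infty\in U$ with conditional probability tending to one, and that $\nabla\psi(\hat P_N)\cdot Z_{N,\infty}$ tends to $\mathcal N(0,1)$.

Hence, uniformly on $E_N$ for large $N$, each of the two events
$$\{P_\infty\in U,\ \sqrt n\,\psi(P_\infty)\ge1\},\qquad\{P_\infty\in U,\ \sqrt n\,\psi(P_\infty)\le-1\}$$
has conditional probability at least $c$. By Assumption 1(iii), $\pi_N$ is suboptimal throughout one of them. By Assumption 1(ii), its loss there is at least $c/\sqrt n$. Multiply by $\mathbb Q^\zeta(E_N)$ and take $\zeta$ close to $z\omega$, or equal to $z$ when $J=2$. ∎

**Remark 1.** The rule in part (ii) may know the law. Part (i) also covers the risk-neutral rule of [2], so solving the robust equation does not improve the exponent against the adversary it is designed for.

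**Remark 2.** The box enters the proof only through its radius and the range of $u_N$. For the ball $\sum_j(p_j-\hat p_{j,N})^2/\hat p_{j,N}\le z^2/n$, the same proof applies with $\omega_i\equiv1$. It gives the exact order $N^{-\kappa(z)}$ for every $J$.

## 4 Regret Analysis

The exponent also governs realized costs, without reference to $P_\infty$. Suppose there is one state, and write $\mathcal C_a\in\mathbb R^J$ for the cost vector of action $a$. Define
$$\mathrm{Reg}_T=\sum_{N<T}\mathcal C_{a_N}\cdot e_{N+1}-\min_a\sum_{N<T}\mathcal C_a\cdot e_{N+1}.$$

A controller can profit from the predictable drift (3.5), so the lower bound needs a second phase that outweighs this profit. We use smoothing by perturbation, which goes back to Hannan [15], and a Jensen-gap argument as in [16].

**Theorem 2.** Suppose that there is one state and Assumption 1 holds. With $\kappa=\kappa(z\omega)$,
$$\inf_{\text{rules}}\ \sup_{\mathbb Q\text{ admissible}}\mathbb E\,\mathrm{Reg}_T=T^{1/2-\kappa+o(1)}.$$
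Every near-greedy rule attains this rate. If $J=2$, the exact order is $T^{1/2-\kappa}$.

*Proof.* Let $G(x)=\min_a\mathcal C_a\cdot x$, which is concave, Lipschitz and positively homogeneous. The minimum in $\mathrm{Reg}_T$ is $G(x_T)+O(1)$.

Outside $\mathcal T$ the optimal cost vector is unique. Otherwise, nearby points would have arbitrarily small positive losses, contrary to Assumption 1(ii). The same assumption gives a constant $K$ such that, when $\delta_N>K$ and $n\ge1$, the function $G$ is linear on the ball of radius $(z+3)\sqrt n$ around $x_N$.

Let $\rho$ be a smooth even density supported in the unit ball, and set
$$G_N(x)=\int G(x+\sqrt{n_N}\,y)\rho(y)\,dy.$$
Then $|G_N-G|\le C\sqrt n$, while $\|\nabla^2G_N\|$ and $|G_{N+1}-G_N|$ are $O(n^{-1/2})$. Also, $\nabla G_N(x_N)$ is an average of cost vectors that are $O(n^{-1/2})$-optimal at $q_N$. It follows that
$$\mathbb E[G_{N+1}(x_{N+1})\mid\mathcal F_N]-G_N(x_N)=G(q_N)+O(n^{-1/2}).$$
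When $\delta_N>K$, linearity makes this error zero and gives $G_N(x_N)=G(x_N)$. Summing yields, for every rule,
$$\mathbb E\,\mathrm{Reg}_T=\sum_{N<T}\mathbb E[\mathcal C_{a_N}\cdot q_N-G(q_N)]+O\Big(1+\sum_{N<T}\frac{\mathbb Q(\delta_N\le K)}{\sqrt{n_N}}+\sqrt{n_T}\,\mathbb Q(\delta_T\le K)\Big).\tag{4.1}$$

*Upper bound.* For a near-greedy rule, the bracket in (4.1) is $O(n^{-1/2})$. After enlarging $K$, it vanishes when $\delta_N>K$. Now apply (3.6).

*Lower bound.* Take $\zeta$ as in Lemma 5 and put $\lambda=1/2-\kappa(\zeta)$. Fix $L>2$ and let $S=\lfloor T/L\rfloor$. Follow $\mathbb Q^\zeta$ before episode $S$, and use $q_N=\hat P_N$ from then on. The brackets in (4.1) are nonnegative, so Lemma 5 gives
$$\mathbb E\,\mathrm{Reg}_S\ge-Cn_S^\lambda.\tag{4.2}$$

After $S$, the process $G(\hat P_N)$ is a supermartingale. The conditional expected increase in regret is, up to $O(1)$, at least
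$$\sum_{N=S}^{T-1}\mathbb E[G(\hat P_N)\mid\mathcal F_S]-n_T\mathbb E[G(\hat P_T)\mid\mathcal F_S]+n_SG(\hat P_S)\ \ge\ \Gamma,$$
where
$$\Gamma=\sum_{N=S}^{T-1}\mathbb E[G(\hat P_N)-G(\hat P_T)\mid\mathcal F_S]\ge0.$$

Each side of the boundary in $U$ has one optimal cost vector. If $\beta$ is their difference, then on $U\cap\Delta$ the function $G$ is a linear function minus $|\beta\cdot P|/2$. The vector $\beta$ is nonzero and orthogonal to $P^\circ$, so it is nonconstant. Thus on $E_S$ the quantities
$$y=\sqrt{n_S}\,\beta\cdot\hat P_S,\qquad v=\mathrm{Var}_{\hat P_S}(\beta)$$
lie in fixed compact subsets of $\mathbb R$ and $(0,\infty)$.

Let $T\to\infty$ along histories in $E_S$ for which $\hat P_S$ and $y$ converge, and keep the notation $y,v$ for the limits. Lemma 1 gives convergence in law, uniform integrability and a negligible probability of leaving $U$. The linear part of $G$ contributes nothing, so dominated convergence yields
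$$\frac{\Gamma}{\sqrt{n_S}}\to\frac12\int_1^L[\mu(L)-\mu(t)]\,dt=\frac12\int_1^L(t-1)\mu'(t)\,dt,$$
where $\mu(t)=\mathbb E|\mathcal N(y,v(1-1/t))|$. For $t\ge2$,
$$\mu'(t)=\frac{v}{t^2\sqrt{v(1-1/t)}}\,\varphi\Big(\frac{y}{\sqrt{v(1-1/t)}}\Big)\ge\frac c{t^2}.$$
By compactness, $\Gamma\ge c\sqrt{n_S}\log(L/2)$ uniformly on $E_S$ for large $T$. Together with (4.2) and Lemma 5, this gives
$$\mathbb E\,\mathrm{Reg}_T\ge\big(c\log(L/2)-C\big)n_S^\lambda,$$
with $c,C$ independent of $L$ and of the rule. Choose $L$ large, and take $\zeta$ close to $z\omega$, or equal to $z$ when $J=2$. ∎

## 5 Increasing Credibility Levels

For i.i.d. data with full support, a box with fixed $z$ misses the true distribution infinitely often. A natural remedy is to use
$$z_N=\sqrt{\theta\log\log(N+3)}$$
in (2.1). By the law of the iterated logarithm, the boxes eventually always contain the truth if $\theta>2$, and they do not if $\theta<2$. The next theorem shows that learning against these boxes fails at a smaller value of $\theta$.

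**Theorem 3.** Suppose that Assumption 1 holds, and use $z_N$ in both (1.2) and Definition 1.

(i) If $2\theta\omega^2<1$, the rule (1.2) satisfies $\sup_{\mathbb Q}\mathbb Q(\ell(\pi_N,P_\infty)>0)\to0$.

(ii) If $2\theta\omega^2>1$, then $\liminf_N\inf_{\pi_N}\sup_{\mathbb Q}\mathbb Q(\ell(\pi_N,P_\infty)>0)>0$.

*Proof.* Since $z_N$ varies slowly, $P_\infty$ still exists, Lemma 1(i) holds with the bound $Cz_N$, and Lemma 1(ii) is unchanged. Lemma 3 and (3.7) hold with $z=z_N$.

Part (i). By (3.7) and Lemma 1(ii), it suffices to show that $\sup_{\mathbb Q}\mathbb Q(\delta_N\le Cz_N)\to0$ for each $C$. Choose $\omega'>\omega$ with $2\theta\omega'^2<1$. For each $i$, take a cutoff equal to one near $\mathcal T_i$, on whose support $\omega_i\le\omega'$.

Given $N$, put $\zeta=\omega'z_N$. Apply Lemma 3 with the fixed function $f_\zeta$ from episode $\lceil\sqrt N\rceil$ to $N$. By Lemma 2,
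$$\mathbb E\chi_Nf_\zeta(Y_N)\le CN^{-\kappa(\zeta)/2}+C\zeta^2N^{-1/4}.$$
By (3.2), $\kappa(\zeta)\log N\ge c(\log N)^{1-2\theta\omega'^2}$. The right side therefore decays faster than any power of $\log N$. On $|y|\le Cz_N$, restricting the integral for $f_\zeta$ to $[0,1]$ gives $f_\zeta(y)\ge(\log N)^{-C'}$. Markov's inequality proves the claim.

Part (ii). Choose $0<\omega'<\omega''<\omega$ with $2\theta\omega'^2>1$, and a switching point with $\omega_i(P^\circ)>\omega''$. By (2.3), after shrinking $U$ there is a fixed vector $\eta$ such that
$$\sum_j\eta_j=0,\qquad|\eta_j|\le\sqrt{p_j(1-p_j)},\qquad\nabla\psi(P)\cdot\eta\ge\omega'',\qquad\omega_i(P)\ge\omega''$$
for all $P\in U\cap\Delta$. Take a cutoff supported in $O_r$ and equal to one near $P^\circ$.

Put $T_k=2^{2^k}$, $\zeta_k=\omega'z_{T_k}$ and $\kappa_k=\kappa(\zeta_k)$. Use the Pólya urn until $T_{k_0}$. For $k\ge k_0$ and $T_k\le N<T_{k+1}$, use (3.5) with $\zeta_k$ inside $O_r$, and $q_N=\hat P_N$ outside. As in Lemma 5, there is an event $A\in\mathcal F_{T_{k_0}}$ of positive probability on which $\chi_{T_{k_0}}=1$ and $|Y_{T_{k_0}}|\le1$.

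Consider
$$\mathbb E[\chi_N\bar\Phi(|Y_N|-2\zeta_k)\mid A].\tag{5.1}$$
Replace the normal tail by $f_{\zeta_k}$ using Lemma 2(iii), apply Lemma 3 and (3.3), and replace it back. Between $T_k$ and any $N\le T_{k+1}$, the quantity (5.1) decreases by at most
$$C\big(\zeta_k\kappa_k+\kappa_k\log T_k+\zeta_k^2T_k^{-1/2}\big).$$
These bounds are summable, because $\zeta_k=O(\sqrt k)$ and $\kappa_k\le2\zeta_k(\log T_k)^{-2\theta\omega'^2}$. Passing from $\zeta_k$ to $\zeta_{k+1}$ only increases (5.1), and its initial value tends to one as $k_0\to\infty$.

For large $k_0$, (5.1) therefore stays above $1/2$. Since $\bar\Phi(1)<1/4$, for every $N\ge T_{k_0}$ the event
$$\hat P_N\in O_r,\qquad|Y_N|\le2\omega'z_N+1\tag{5.2}$$
has probability at least $\mathbb Q(A)/4$.

Continue from episode $N$ in two ways. Under $\mathbb Q^\pm$, use $q_m=\hat P_m\pm z_N\eta/\sqrt{n_m}$ inside $U$, and $q_m=\hat P_m$ outside. Both laws are admissible for large $N$. Given (5.2), Lemma 1 shows that the path stays in $O_{2r}$ with probability tending to one. In that case $B_{N,\infty}=\pm(2+o(1))z_N\eta$, and the mean value theorem gives
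$$\pm\sqrt n\,\psi(P_\infty)\ge(2\omega''-2\omega'-o(1))z_N-1-C\|Z_{N,\infty}\|.$$
This is positive with probability tending to one. The two laws agree on $\mathcal F_N$, and every policy is suboptimal throughout one side of the boundary. The two error probabilities therefore sum to at least $\mathbb Q(A)/4-o(1)$. ∎

Since $\omega\ge1$, the critical value $1/(2\omega^2)$ is at most $1/2$. No schedule in this family gives both eventual coverage of an i.i.d. truth and a vanishing error probability against its own boxes.

## 6 An Inventory Example

Consider a lattice version of the example in [1]. Demand lies in $\{1,\dots,J\}$ and stock in $\{1-J,\dots,J-1\}$. Action $a\in\{1,\dots,J\}$ raises the stock to $y=\max(s,a)$, and the next state is $y-\xi$. The cost is
$$c_o(y-s)+b(\xi-y)^++h(y-\xi)^+,\qquad b>c_o>0,\quad h>0.$$
Let $\varrho=(b-(1-\gamma)c_o)/(b+h)$.

**Proposition 2.** Assumption 1 holds with $\psi_k(P)=p_1+\dots+p_k-\varrho$ and $\mathcal T_k=\Delta\cap\{\psi_k=0\}$, for $1\le k<J$. Moreover,
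$$\omega^2=\max_{1\le k<J}\min\Big\{\frac{k-\varrho}{1-\varrho},\ \frac{J-k-1+\varrho}{\varrho}\Big\}.$$

*Proof.* Following Veinott [17], write $V^\pi_P(s)=-c_os+\mathbb E\sum_{t\ge0}\gamma^t\Lambda_P(y_t)$, where
$$\Lambda_P(y)=\mathbb E_P[(1-\gamma)c_oy+\gamma c_o\xi+b(\xi-y)^++h(y-\xi)^+].$$
We have $\Lambda_P(k+1)-\Lambda_P(k)=(b+h)\psi_k(P)$. Thus $\Lambda_P$ is convex, with a unique minimizer $y^*$ when $P\notin\mathcal T$.

Every policy has $y_t\ge s-\xi_1-\dots-\xi_t$, and ordering up to $y^*$ minimizes each $\Lambda_P(y_t)$ subject to this constraint. A policy choosing a different stock level in some state therefore loses at least $(b+h)\min_k|\psi_k(P)|$. Moving mass $|\psi_k(P)|$ reaches $\mathcal T_k$, so Assumption 1(ii) follows.

At points of $\mathcal T_k$ with positive entries, the optimal action in the lowest state switches between $k$ and $k+1$, which gives (iii). Finally, $\mathrm{Var}_P(\nabla\psi_k)=\varrho(1-\varrho)$ on $\mathcal T_k$, which gives (i).

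The numerator in (2.4) is the smaller of $\sum_{j\le k}\sqrt{p_j(1-p_j)}$ and $\sum_{j>k}\sqrt{p_j(1-p_j)}$. By concavity, both are maximized by equal probabilities within each group. Substitution gives the formula. ∎

The parameters used in [1] are $J=50$, $\alpha=0.2$, $\gamma=0.95$ and $(c_o,h,b)=(1,2,10)$. They give $z\approx2.88$ and $\omega\approx6.93$, so (3.2) yields $\kappa<10^{-300}$. Even with two demand levels and the same $\alpha$, we get $\kappa<0.015$. The worst-case error probability thus tends to zero, but at customary credibility levels it does so extremely slowly.

## 7 Concluding remarks

When its ambiguity sets generate the data, episodic Bayesian DROC still converges, and it does so with the best possible exponent. That exponent is set by the width of the box across the decision boundary.

For $J\ge3$, our bounds leave a subpolynomial factor undetermined. The critical schedule $2\theta\omega^2=1$ remains open, as does the extension of Theorem 2 to several states.
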